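# How Many Proximity Lookups Does a Gateway Finder Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the random-walk-with-restart proximities of a directed weighted graph have been pre-computed, and that an algorithm sees the graph only by looking them up. How many must it read to find $k$ good gateways among $n$ nodes? BASSET reads $O(nk)$ and attains the greedy ratio $\rho_k=1-(1-1/k)^k$.

We show how far this can be improved. (a) For every restart probability, a ratio $\alpha\le\rho_k$ takes $\Theta(\alpha n+\alpha^2nk)$ lookups, provided $n\ge 64k/\alpha$. (b) For fixed $k\ge2$, a fixed ratio strictly between $\rho_k$ and 1 is attainable with $O(n)$ lookups *if and only if* the restart probability stays bounded away from zero. (c) For a fixed restart probability, every fixed ratio below 1 is attainable with $O(nk\log 2k)$ lookups and unbounded computation, whereas the exact optimum takes $\Theta(n^2)$ lookups for $2\le k\le n/2$.

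**Keywords:** Gateway, Lower Bound, Query Complexity, Sub-modularity.

## 1 Introduction

How much of the proximity matrix must we read to find the nodes that connect a source to a target? Tong, Papadimitriou, Faloutsos, Yu and Eliassi-Rad [1] showed that the 'gateway-ness' of a set can be computed from proximities in the *original* graph. Their greedy algorithm, BASSET, therefore uses the graph only through proximity lookups. At unit cost per lookup it runs in time $O(nk^4)$, whatever the restart probability. This raises three questions:

1. Could a method read far fewer than BASSET's $O(nk)$ scores, perhaps by accepting a worse ratio?
2. Could a method beat BASSET's ratio and remain linear in $n$?
3. How far can the factor $k^4$ be reduced?

Let $1-c$ be the restart probability and $\lambda=1/(1-c)$. Table 1 summarizes our bounds. The contributions are:

- **A tight lower bound up to the greedy ratio.** Every constant ratio needs $\Omega(nk)$ lookups once $n/k$ is large enough (Theorem 1). For fixed $c$ and any fixed ratio below $1-1/e$, expected time $O(nk+k^3)$ suffices (Lemma 3), which is optimal for $n\ge k^2$.
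- **A barrier exactly at the greedy ratio.** For fixed $k\ge2$, no method with a fixed ratio above $\rho_k$ shares BASSET's property of being linear in $n$ uniformly in $c$ (Theorem 2).
- **A way around the barrier for fixed $c$.** Ratio $1-\varepsilon$ then needs only $O_{c,\varepsilon}(nk\log 2k)$ lookups (Theorem 4). This algorithm does not run in polynomial time. Its role is to show that Theorem 1 is nearly tight at every fixed ratio below 1, and that the barrier requires $c\to1$.

**Table 1.** Lookups needed for ratio $\alpha$

| Ratio | Conditions | Lookups |
|---|---|---|
| $\alpha\le\rho_k$ | any $c$; $n\ge64k/\alpha$ | $\Theta(\alpha n+\alpha^2nk)$ |
| fixed $\alpha<1$ | fixed $c$; $n\ge64k/\alpha$ | $\Omega(nk)$ and $O(nk\log 2k)$ |
| fixed $\alpha>\rho_k$ | fixed $k\ge2$; $n,\lambda$ large | $\Omega(n\log\min\{n,\log\lambda\})$ |
| $\alpha=1$ | any $c$; $2\le k\le n/2$ | $\Theta(n^2)$ |

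The lower bounds are unconditional, and allow randomization, adaptivity and exact answers. They concern directed weighted graphs, whose proximities may be exponentially small. They do not cover algorithms that also read the edges.

Section 2 sets up the model. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Definitions

Let $\mathbf A$ be the column-normalized adjacency matrix and let $0<c<1$. Put $P=c\mathbf A'$ and $Z=(\mathrm{Id}-P)^{-1}$, where the prime denotes transposition. The *weight* of a walk is the product of its entries of $P$. Thus $Z(u,v)$ is the total weight of the walks from $u$ to $v$, and the proximity is $r(u,v)=(1-c)Z(u,v)$. Every row of $Z$ sums to at most $\lambda$, and $1\le Z(v,v)\le\lambda$.

For a set $S$ of nodes other than $s$ and $t$, the gateway-ness $g(S)$ is the decrease of $r(s,t)$ when the nodes of $S$ become sinks.

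**Problem 1. (Pair-Gateway by Lookups)**

**Given:** the $n$ node names, a source $s$, a target $t$, the parameter $c$, a budget $k\le n-2$, and an oracle that returns $r(u,v)$ for any pair;

**Find:** a set $I$ of at most $k$ nodes with $\mathbb E\,g(I)\ge\alpha\max_{|S|\le k}g(S)$.

The expectation is over the algorithm's coins, and the guarantee must hold on every graph. We write $q^*$ for the least worst-case number of lookups of such an algorithm. Lower bounds on $q^*$ also apply to Group-Gateway [1], which contains this problem.

We may assume $r(s,t)>0$. Let $X$ be a random $s$–$t$ walk, chosen with probability proportional to its weight. Then
$$f(S):=g(S)/r(s,t)=\Pr[X\text{ visits }S].$$
This function is monotone and sub-modular. Write $f(U\mid S)=f(U\cup S)-f(S)$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$.

The vector $Z(u,S)Z(S,S)^{-1}$ lists the weights of the walks from $u$ stopped on first reaching $S$. It is non-negative and sums to at most 1. For $u,v\notin S$, the walks that avoid $S$ have total weight [1, eq. (5)]
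$$Z_S(u,v)=Z(u,v)-Z(u,S)Z(S,S)^{-1}Z(S,v).\tag{1}$$
Cutting a walk at its first visit to $v$ gives
$$f(v\mid S)=\frac{Z_S(s,v)\,Z_S(v,t)}{Z_S(v,v)\,Z(s,t)}.\tag{2}$$
Hence $j$ greedy rounds read $O(nj)$ distinct scores. After $k$ rounds the ratio is at least $\rho_k$ [2].

## 3 Lower Bounds

### 3.1 Challenges

We cannot plant an arbitrary pattern in $Z$. Its inverse must come from a graph, and a single exact score can reveal global structure. In particular, normalization ties together the entries of each row. We call a quantity *public* if it is the same in all graphs of a construction.

**Lemma 1. Completion.** *Let $P_0$ be a non-negative matrix with row sums at most $c$, and let $Z_0=(\mathrm{Id}-P_0)^{-1}$. There is a graph with one more node $z$, which reaches no other node, such that $Z=Z_0$ on the old nodes. If the row sums of $Z_0$ are public, so is every score involving $z$.*

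**Proof:** Set $P(z,z)=c$ and $P(u,z)=c-\sum_vP_0(u,v)$. Then $P/c$ is stochastic, so every row of $Z$ sums to $\lambda$. Thus $Z(u,z)=\lambda-\sum_vZ_0(u,v)$. □

Each construction below keeps these row sums public. The first two do so with *ghost* nodes, which cannot reach $t$. Nodes left over in a construction have a single edge, to $z$.

### 3.2 The Cost of Any Ratio

**Theorem 1. Cost of Any Ratio.** *For all $c\in(0,1)$, $\alpha\in(0,1]$ and $n\ge64k/\alpha$, we have $q^*=\Omega(\alpha n+\alpha^2nk)$, with an absolute constant.*

**Proof:** Consider an algorithm with ratio $\alpha$ and $q$ lookups.

Suppose first that $\alpha k<8$. Let $P_0$ consist of one path $s\to v\to t$, with $v$ uniform among $n-3$ nodes. A lookup not involving $v$ has an answer that does not depend on $v$. So $\alpha\le(2q+k)/(n-3)$ and $q=\Omega(\alpha n)$, which suffices.

Now suppose that $\alpha k\ge8$. We hide about $k$ short paths among a few long ones.

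*Construction.* Let $m=\lfloor\alpha k/8\rfloor$, $L=\lfloor(n-3)/(2m)\rfloor$ and $N=mL$. Then $N\ge3n/8\ge24k/\alpha$.

Each *cell* $(i,j)$, with layer $1\le i\le L$ and label $1\le j\le m$, has one real node and one ghost. A node's name reveals its layer and kind. In each layer the labels of the real nodes, and those of the ghosts, are assigned by independent uniform permutations. Independently, each cell is *solitary* with probability $k/N$.

Put $s$ in layer 0 and $t$ in layer $L+1$. With $x=c/2$, an edge from layer $i$ to layer $i'$ has weight $x^{i'-i}$. The edges are:

- For each label, a *lane* runs from $s$ to $t$ through the non-solitary real nodes of that label, in layer order. It is omitted if there are no such nodes.
- A non-solitary real node points to the ghosts of its label in the layers that its outgoing lane edge jumps over.
- A solitary real node has an edge from $s$, an edge to $t$, and edges to all ghosts of its label in later layers.

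At most $N$ paths lead from $s$ to any one ghost, or to $t$. Add direct edges from $s$ to these nodes so that the total weight reaching such a node in layer $i$ is exactly $Nx^i$. Finally multiply all edges leaving $s$ by $\gamma=c/(3N^2)$.

The row of $s$ sums to at most $\gamma N(2N+1)\le c$. A real node has at most one edge into each later layer, so its row sums to at most $x/(1-x)\le c$. Lemma 1 therefore applies.

*What a lookup reveals.* The row of $s$, the column of $t$, the diagonal and the rows of the ghosts are public. Let $u$ be real, in cell $(i,j)$, and let $i<i'\le L$. Exactly one node of layer $i'$ is reachable from $u$, with weight $x^{i'-i}$. It is the ghost of $(i',j)$ if either of the two cells is solitary, and the real node of $(i',j)$ otherwise. In particular, all row sums of $Z_0$ are public.

Every lookup can thus be answered by one *test*. A test says whether two distinct nodes have the same label. If they do, it *exposes* both: it reveals their label and whether their cells are solitary. A *discovery* is a positive test with at least one previously unexposed node. Let $Y$ be the number of discoveries.

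*Discoveries are rare.* Fix the coins and the set of solitary cells. For $d\le m$ we have $m!/(m-d)!\ge(m!)^{d/m}\ge(m/e)^d$. Hence any $d$ given nodes carry prescribed labels with probability at most $(e/m)^d$.

Fix the times of the first $y$ discoveries and follow the algorithm. All other answers up to the last of these times are forced. A discovery with one new node prescribes that node's label, and contributes a factor $e/m$. A discovery with two new nodes has $m$ possible answers, each prescribing two labels, and contributes $m(e/m)^2$. Therefore
$$\Pr[Y\ge y]\le\binom qy\Big(\frac{e^2}m\Big)^y\le\Big(\frac{e^3q}{ym}\Big)^y .$$
This is at most $2^{-y}$ for $y\ge41q/m$, so $\mathbb EY\le41q/m+1$.

*The value.* Now fix the coins and the labels instead. At the end of the run, also inspect the cells of the output nodes. At most $2Y+k$ cells are inspected in all, and each newly inspected cell is solitary with probability $k/N$.

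In units of $(1-c)\gamma x^{L+1}$, the score $g$ counts the lanes and the solitary real nodes that a set meets. The expected score of the output is therefore at most $m+(k/N)(2\mathbb EY+k)$.

The number $\Sigma$ of solitary cells has mean $k$ and variance at most $k$. So the expected optimum is at least $\mathbb E\min(k,\Sigma)=k-\frac12\mathbb E|\Sigma-k|\ge k/2$. It follows that
$$\frac{\alpha k}2\le m+\frac kN\Big(\frac{82q}m+2+k\Big)\le\frac{\alpha k}4+\frac{82kq}{mN}.$$
Thus $q\ge\alpha mN/328=\Omega(\alpha^2nk)$, and $\alpha^2nk\ge\alpha n$ in this case. □

### 3.3 The Cost of Beating Greedy

**Theorem 2. Barrier at the Greedy Ratio.** *Let $k,w\ge2$ be integers with $\lambda\ge k\,32^w$ and $n\ge\max\{k^2,\,2kw+3\}$. An algorithm with $q$ lookups has ratio at most*
$$\rho_k+O\Big(\frac{k\,(1+q/n)}{\log w}\Big).$$
*In particular, for fixed $k\ge2$ and fixed $\alpha>\rho_k$, we have $q^*=\Omega(n\log\min\{n,\log\lambda\})$ as $n,\lambda\to\infty$.*

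For example, $c=1-1/n$ gives $\Omega(n\log\log n)$, and $c=1-2^{-n}$ gives $\Omega(n\log n)$. The idea is to make lookups act as comparisons in a hidden order, and to make the good gateways a single tie in that order.

**Proof:** *Two chains.* Let $b=kw$ and $m=\lfloor(n-3)/(2b)\rfloor$. Take $m$ levels of $b$ real nodes each, so there are $N=mb\ge(n-3)/4$ real nodes. The level $\ell(v)$ is public, with $\ell(s)=0$ and $\ell(t)=m+1$. Order each level independently and uniformly at random, and cut it into $w$ *windows* of $k$ consecutive nodes. Put $\beta=(1-1/w)/k$.

The *null chain* starts at $s$, passes the real nodes in order, visits each independently with probability $\beta$, and ends at $t$. The *planted chain* differs in one uniformly random window $J$. There it visits at most one node, each with probability $\beta$, independently of the other windows.

In both cases the visited nodes form a Markov chain. Let $T$ be its transition matrix, with a zero row at $t$, and let $h=(\mathrm{Id}-T)^{-1}$. Then $h(u,u)=h(u,t)=1$. For a real node $v$ after $u$ we have $h(u,v)=\beta$, except that $h(u,v)=0$ in the planted chain if $u,v\in J$. All other entries are zero.

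For $u\ne t$, let $\theta(u)$ be the probability that the next state has a higher level. Since $(1-1/k)^{k}\ge1/4$, both chains satisfy $\theta(u)\ge\omega:=4^{-w}/w$.

*The graph.* On $s$, $t$ and the real nodes, use the weights $P_1(u,v)=T(u,v)2^{\ell(u)-\ell(v)}$. Row $u\neq t$ sums to at most $1-\theta(u)/2$, and
$$Z(u,v)=h(u,v)\,2^{\ell(u)-\ell(v)}.$$
For each real node $v$, define the public vector
$$\psi_v(u)=\omega^{-1}2^{\ell(u)-\ell(v)}\,\mathbf 1[\ell(u)\le\ell(v)].$$
Direct substitution gives
$$d_v(u):=\big((\mathrm{Id}-P_1)\psi_v\big)(u)=\psi_v(u)\Pr[\text{the state after }u\text{ has level}>\ell(v)].$$
Add a ghost $\bar v$ with a self-loop of weight $c$. Give it an edge of weight $(1-c)(d_v(u)-\mathbf 1[u=v])$ from each state $u$ of the chain. These weights are non-negative, because $d_v(v)=\theta(v)/\omega\ge1$.

We have $\sum_vd_v(u)\le2b\,\theta(u)/\omega$ and $\lambda\ge k\,32^w\ge(4b+2)/\omega$. So the whole row of $u\neq t$ sums to at most
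$$1-\frac{\theta(u)}2+\frac{2b\,\theta(u)}{\lambda\omega}\le1-\frac{\theta(u)}{\lambda\omega}\le c .$$
Moreover,
$$Z(u,\bar v)=\sum_{u'}Z(u,u')\big(d_v(u')-\mathbf 1[u'=v]\big)=\psi_v(u)-Z(u,v).$$
Thus $Z(u,v)+Z(u,\bar v)$ is public, and so are the row sums. Apply Lemma 1. In the resulting graph, $X$ has the law of the chain.

The only non-public scores are those of $(u,v)$ and $(u,\bar v)$ for distinct real nodes $u,v$ of one level. In the null graph, each is determined by comparing $u$ with $v$. In the planted graph it has the same value unless $u,v\in J$.

*Untouched windows.* Fix the coins and run the algorithm on the null graph. Afterwards, compare all pairs of real output nodes. This takes at most $q'=q+k^2$ comparisons. Call a window *touched* if two of its nodes were compared, and let $Y$ count the touched windows.

If $J$ is untouched, the run on the planted graph is identical, and its output has at most one node of $J$. The real output nodes are then visited independently, so the output has value at most $1-(1-\beta)^k\le\rho_k$. On the other hand, $f(J)=1-1/w$. There are $N/k$ windows, so the ratio $\alpha$ satisfies
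$$\alpha(1-1/w)\le\rho_k+(k/N)\,\mathbb EY.\tag{3}$$

*Few windows are touched.* Given an order with $Y\ge y$, choose $y$ touched windows and one comparison inside each. The order is determined by:

- the answers to all comparisons (at most $2^{q'}$ choices);
- which comparisons were chosen (at most $2^{q'}$ choices);
- the position, within its window, of the second node of each chosen comparison ($k^y$ choices);
- the position of every other node within its level ($b^{N-y}$ choices).

There are $(b!)^m\ge(b/e)^N$ orders, so $\Pr[Y\ge y]\le4^{q'+N}w^{-y}$. Summing over $y$ gives $\mathbb EY\le2(q'+N)/\log_2w+2$. Substitute this in (3), and use $k/N\le1/w$ and $k^2\le n=O(N)$. This proves the first claim. For the second, take the largest admissible $w$. □

### 3.4 The Cost of the Exact Optimum

**Theorem 3. Cost of Exactness.** *For every $c$ and $2\le k\le n/2$, ratio 1 requires $\Omega(n^2)$ lookups.*

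**Proof:** Order the nodes as $s,1,\dots,N,t$, with $N=n-3$, and let $\beta=c/(8n)$. In the null instance $Z_0=\mathrm{Id}+U$, where $U$ equals $\beta$ above the diagonal and zero elsewhere. For $1\le a<b<N$, instance $(a,b)$ changes $U(a,b)$ to $\beta/2$ and $U(a,b+1)$ to $3\beta/2$. Row sums are unchanged.

In every instance $P_0=U-U^2+U^3-\cdots$. The entries of $U^j$ are at most $(3\beta/2)(3/16)^{j-1}$, so the terms with $j\ge2$ change an entry by less than $\beta/2$. Hence $0\le P_0\le2\beta$ entrywise, and Lemma 1 applies.

We may take the output to be a $k$-subset $I$ of $\{1,\dots,N\}$. In the null instance all such sets have the same score. There the vectors $x=Z(s,I)Z(I,I)^{-1}$ and $y=Z(I,I)^{-1}Z(I,t)$ have positive entries, of the form $\beta(1-\beta)^j$. Extend them by zero outside $I$.

By (1), the Sherman–Morrison formula and triangularity, instance $(a,b)$ changes $g(I)/(1-c)$ by $(\beta/2)\,x(a)\,(y(b)-y(b+1))$. So every optimal set contains both $a$ and $b$.

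Fix coins that succeed on all these instances, and run the algorithm on the null instance. Each lookup distinguishes it from at most two instances. Every other pair $(a,b)$ must lie in the output. Thus $\binom{N-1}2\le2q+\binom k2$. □

## 4 Matching Solutions

### 4.1 Up to the Greedy Ratio

We use stochastic greedy [4]. Each round samples $b$ candidates uniformly with replacement, and adds the one with the largest gain. The sample meets a fixed optimal $k$-set with probability at least $1-e^{-bk/n}$, and the first node it meets is uniform in that set. By sub-modularity, the expected gain is at least
$$(1-e^{-bk/n})\,(\mathrm{OPT}-f(I))/k.\tag{4}$$

**Lemma 2. Tightness of Theorem 1.** *For every $c$, $\alpha\le\rho_k$ and $n\ge64k/\alpha$, we have $q^*=O(\alpha n+\alpha^2nk)$.*

**Proof:** By (1) and (2), $j$ rounds use $O(j^2b)$ lookups. If $\alpha>1/4$, use BASSET. Otherwise, if $\alpha k\le1/2$, take $j=1$ and $b=\lceil2\alpha n\rceil$. By (4) the ratio is at least $(1-e^{-2\alpha k})/k\ge\alpha$. In the remaining case take $j=\lceil4\alpha k\rceil\le k$ and $b=\lceil n/k\rceil$. Iterating (4) gives ratio at least $1-e^{-2\alpha}\ge\alpha$. □

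**Lemma 3. Running Time.** *For $0<\varepsilon\le1/2$, ratio $1-1/e-2\varepsilon$ is attainable with $O((nk+\lambda k^3/\varepsilon)\log(1/\varepsilon))$ expected lookups and arithmetic operations.*

**Proof:** Run $k$ rounds with $b=\lceil(n/k)\ln(1/\varepsilon)\rceil$. Maintain $Z(I,I)^{-1}$, $Z(s,I)Z(I,I)^{-1}$ and $Z(I,I)^{-1}Z(I,t)$, in time $O(k^2)$ per round. The numerator of (2) then costs $O(k)$ per sample.

If $Z(u,v)\le\varepsilon$ for all $u\in I$, then (1) gives
$$Z_I(v,v)\le Z(v,v)\le Z_I(v,v)+\varepsilon\le(1+\varepsilon)Z_I(v,v).$$
In that case use $Z(v,v)$ in the denominator. Otherwise compute $Z_I(v,v)$ in time $O(k^2)$.

The rows of $Z$ sum to at most $\lambda$, so at most $k\lambda/\varepsilon$ nodes need the exact computation. A round samples $O(\lambda\varepsilon^{-1}\log(1/\varepsilon))$ of them in expectation. This gives the stated cost. By (4) the ratio is at least $1-e^{-(1-\varepsilon)/(1+\varepsilon)}\ge1-1/e-2\varepsilon$. □

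### 4.2 Beyond the Greedy Ratio

**Theorem 4. Near-Optimal Gateways.** *For all $c,k$ and $0<\varepsilon\le1/5$, a deterministic algorithm with unbounded computation attains ratio $1-5\varepsilon$ with $O(\lambda nk\,\varepsilon^{-6}\log(2\lambda k))$ lookups.*

Together with Theorem 2, this gives a dichotomy.

**Corollary 1.** *Fix $k\ge2$ and $\rho_k<\alpha<1$, and let $c=c_n$. Then $q^*=O(n)$ if and only if $\inf_n(1-c_n)>0$.*

The reason is that restarts make the proximity to $t$ act as a clock. Sorting by it reveals roughly the order in which $X$ can visit the relevant nodes. Each interval of that order can then be summarized by a small *skeleton*.

We need some notation, for nodes $u$ with $f(u)>0$.

- The *forward walk* from $u$ is a $u$–$t$ walk chosen proportionally to weight. The *backward walk* is an $s$–$u$ walk chosen in the same way and read in reverse. Weights multiply, so $X$ is a Markov chain in either direction, and these are its laws when started at $u$.
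- The probabilities that these walks avoid $S$ are $e^+(u,S)=Z_S(u,t)/Z(u,t)$ and $e^-(u,S)=Z_S(s,u)/Z(s,u)$. Both are zero for $u\in S$.
- The expected number of visits of $X$ to $u$ is $\nu(u)=f(u)Z(u,u)\le\lambda f(u)$. Give each pair (walk, visit to $u$) the probability of the walk divided by $\nu(u)$. The future and the past of the visit are then the forward and backward walks from $u$.

**Algorithm.** Set
$$W=16k/\varepsilon^3,\qquad\delta=\varepsilon^3/(40\lambda),\qquad M=\lceil2\lambda W\rceil\lceil\log_2(W/\delta)\rceil+\lceil W/\delta\rceil .$$

**Algorithm 1. Skeleton**

1. Run greedy for $K=k\lceil1/\varepsilon\rceil$ rounds, obtaining a set $L$. Let $f_k$ be the value after $k$ rounds, and let $p=\varepsilon f_k/k$.
2. Let $R$ be the set of candidates $v$ with $f(v)\ge p$ and $f(v\mid L)\le f(v)/(1+\varepsilon)$. Sort $R$ by increasing $\varphi(v):=Z(v,t)$.
3. Cut $R$ into intervals of between $M$ and $2M$ nodes, whose number is a power of two. Make them the leaves of a complete binary tree of intervals, called *blocks*. For a leaf $B$, set $S_B=B$.
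4. For each block $B$ of height $j\ge1$, with children $B_1,B_2$, from the bottom up:
   - Set $D_B=S_{B_1}\cup S_{B_2}$, and look up all pairs in $D_B\cup\{s,t\}$.
   - If $B$ is the root, set $S_B=\emptyset$.
   - Otherwise let $\partial B$ consist of the first $M$ and last $M$ nodes of $B$, and let $C_B=D_B\setminus\partial B$. Find a smallest $T_B\subseteq C_B$ with $e^\pm(v,T_B)\le\delta/j^2$ for all $v\in C_B$. Set $S_B=\partial B\cup T_B$.
5. Return a set $I\subseteq R$, $|I|\le k$, that maximizes $\hat f(I)-\frac12\varepsilon^3\sum_{v\in I}f(v)$. Here $\hat f$ is the estimate of Lemma 9.

If $n-2\le K$, or if $|R|<2M$, we instead read all scores among $s$, $t$ and the remaining candidates, and optimize over those candidates exactly. If $f_k=0$, any output is optimal.

By induction, $\partial B\subseteq S_B$ below the root and $S_B\subseteq D_B$ above the leaves. Consequently
$$D_B\cap B'\subseteq S_{B'}\quad\text{for every block }B'\subsetneq B.\tag{5}$$

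**Analysis.** We first show that $R$ contains a good solution and is traversed almost in order. We then count the lookups, and finally construct $\hat f$.

**Lemma 4. Past and Future.** *Let $0<\eta<1$. Suppose $f(v)>0$ and $f(v\mid S)\le\eta^2f(v)$ for all $v\in U$. Then $f(U\mid S)\le2\eta f(U)$ and $f(U)\le2f(S)/(1-\eta)$.*

**Proof:** By (2) and $Z_S(v,v)\le Z(v,v)$, we have $f(v\mid S)\ge f(v)e^+(v,S)e^-(v,S)$. So $U=U^+\cup U^-$, where $U^\pm=\{v\in U:e^\pm(v,S)\le\eta\}$.

Stopping $X$ at its first visit to $U^+$ gives $f(U^+\mid S)\le\eta f(U^+)$. Hence $(1-\eta)f(U^+)\le f(S)$. The reversed walk gives the same two bounds for $U^-$. Adding them proves the lemma. □

**Lemma 5. Pruning.** *We have $f(R)\le Wp$. Moreover, $R$ contains a set of at most $k$ nodes with value at least $(1-2\varepsilon)\mathrm{OPT}$.*

**Proof:** Greedy gains are non-increasing, so $f(L)\le2f_k/\varepsilon$. Apply Lemma 4 with $\eta^2=1/(1+\varepsilon)$, for which $1-\eta\ge\varepsilon/4$. This gives $f(R)\le16f_k/\varepsilon^2=Wp$.

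Let $\tau$ be the last greedy gain. Then $\tau\le f_k/k$, $f(L)\ge K\tau$, and $f(v\mid L)\le\tau$ for all $v$. So every candidate $v\notin R$ has $f(v)\le\max\{p,(1+\varepsilon)\tau\}\le\tau+p$.

Let $O$ be optimal, with $O'=O\cap R$ and $d=|O\setminus R|$. Then $f(O')\ge\mathrm{OPT}-d(\tau+p)$. If $\tau<p$, we are done, since $kp\le\varepsilon\,\mathrm{OPT}$.

Otherwise $L\subseteq R$. Add a uniformly random $d$-subset of $L$ to $O'$. By sub-modularity, the expected gain is at least
$$(d/K)f(L\mid O')\ge(d/K)(K\tau-\mathrm{OPT})\ge d\tau-\varepsilon\,\mathrm{OPT}.$$
Some such set therefore has value at least $(1-2\varepsilon)\mathrm{OPT}$. □

**Lemma 6. Drift.** *Let $u\in R$. With probability at least $1-\delta$, the forward walk from $u$ visits no node of $R$ that is $M$ or more places before $u$. The same holds for the backward walk and the nodes $M$ or more places after $u$.*

**Proof:** The forward walk from $u$ makes $Z(u,v)\varphi(v)/\varphi(u)$ visits to $v$ in expectation. Let $U=\{v\in R:x\le\varphi(v)\le2x\}$. From any node of $U$, the expected number of visits to $U$ is at most $2\lambda$. Thus
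$$p|U|\le\sum_{v\in U}\nu(v)\le2\lambda f(R)\le2\lambda Wp .$$
So $\varphi$ at least doubles every $\lceil2\lambda W\rceil$ places. Over $M$ places it grows by a factor of at least $W/\delta$.

First-passage weights sum to at most 1. Hence the forward walk from $u$ reaches a set $Y$ with probability at most $\max_{y\in Y}\varphi(y)/\varphi(u)$. This proves the first claim, even with $\delta/W$ in place of $\delta$.

Now let $Y$ be the nodes $M$ or more places after $u$. By the bound just proved, the expected number of visits to $u$ that come after a visit to $Y$ is at most
$$f(R)\,(\delta/W)\,Z(u,u)\le\delta pZ(u,u)\le\delta\nu(u).$$
Dividing by $\nu(u)$ proves the second claim. □

**Lemma 7. Efficiency.** *Algorithm 1 makes $O(nM)$ lookups.*

**Proof:** Steps 1 and 2 take $O(nK)$ lookups. By (1), finding $T_B$ needs only the scores read for $B$. Step 5 needs no further lookups, by Lemma 9. It remains to bound the sizes of the skeletons.

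Let $B$ be a non-root block of height $j\ge1$ with $C_B\neq\emptyset$. Draw $l=8Mj^2$ independent uniform nodes of $C_B$, forming a set $T$, and draw one more node $v$. On any walk, at most one of these $l+1$ samples has its last visit strictly after all visits to the others. None does if the walk misses $R$. By symmetry,
$$\mathbb E[f(v)\,e^+(v,T)]\le f(R)/(l+1).$$
Hence $\mathbb E\,e^+(v,T)\le W/l\le\delta/(8j^2)$, and likewise for $e^-$. By Markov's inequality, some $T$ leaves at most a quarter of $C_B$ violating the condition in step 4. Adding those nodes to $T$ shows that $|T_B|\le8Mj^2+|D_B|/4$.

Let $d_j$ be the largest $|D_B|$ at height $j$. Then $d_1\le4M$ and $d_{j+1}\le20Mj^2+d_j/2$, so $d_j\le40Mj^2$. There are at most $n/(M2^j)$ blocks of height $j$. Step 4 therefore takes $O(nM\sum_jj^42^{-j})=O(nM)$ lookups. □

Consider a visit of $X$ to $u$ at time $i$, and a non-root block $B\ni u$. The visit is *$B$-confined* if $X$ visits $S_B$ at some times $i^-\le i\le i^+$ and avoids $R\setminus B$ between them. It is *$B$-good* if it is $B'$-confined for every block $B'$ with $u\in B'\subseteq B$. It is *good* if it is confined for all non-root blocks containing $u$.

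**Lemma 8. Most Visits Are Good.** *For $u\in R$, the expected number of visits to $u$ that are not good is at most $10\delta\nu(u)$.*

**Proof:** Say that the forward walk from $u$ *fails* at a non-root block $B\ni u$ if it ends, or reaches $R\setminus B$, before reaching $S_B$. It cannot fail at a leaf. Suppose the lowest failure is at a block $B$ of height $j$, and let $B'$ be its child containing $u$.

One possibility is that the walk fails by reaching a node before $B$. Since $u\notin S_B\supseteq\partial B$, that node is at least $M$ places before $u$. By Lemma 6 this has probability at most $\delta$, for all heights together.

Otherwise, let $v$ be the first node of $S_{B'}$ on the walk. The walk reaches $v$ without visiting $R\setminus B'$, and it fails at $B$, so $v\in C_B$. From $v$, it then ends or reaches a node after $B$, before reaching $T_B$.

Let $\pi_v$ be the probability of this last event for a walk started at $v$. From a node after $B$, the walk avoids $T_B$ with probability at least $1/2$, by Lemma 6. Thus $\pi_v/2\le e^+(v,T_B)\le\delta/j^2$.

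By the strong Markov property, the total failure probability is at most $\delta+2\delta\sum_jj^{-2}\le5\delta$. The same argument applies to the backward walk, with 'before' and 'after' exchanged in the order of $R$. A visit is good if neither its future nor its past fails. □

**Lemma 9. Estimation.** *For every $I\subseteq R$, the scores read in step 4 determine a number $\hat f(I)$ with $|\hat f(I)-f(I)|\le\frac12\varepsilon^3\sum_{v\in I}f(v)$.*

**Proof:** *Segments.* The visits to a set $D\subseteq R$ cut $X$ into *$D$-segments*, including an initial and a final one. The *type* of a segment is its pair of endpoints, with special symbols for the start and the end of $X$. The sequence of visits to $D$ is the *trace* on $D$. Given the trace, the segments are independent, and the law of each depends only on its type.

The total weights of the segments of each type are:

- $\mathrm{Id}-Z(D,D)^{-1}$ between nodes of $D$;
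- $Z(s,D)Z(D,D)^{-1}$ for initial segments;
- $Z(D,D)^{-1}Z(D,t)$ for final segments;
- $Z_D(s,t)$ for walks that avoid $D$.

So we know the law of the trace on each $D_B$. In particular, we know the expected number $N_B(\sigma)$ of $D_B$-segments of each type $\sigma$.

*A computable map.* Let $E$ be a non-negative vector indexed by types. Sample the trace on $D_B$, and mark each segment of type $\sigma$ independently with probability $\min\{1,E(\sigma)/N_B(\sigma)\}$. Let $\Phi_B(E)(\sigma)$ be the expected number of $S_B$-segments of type $\sigma$ that contain a marked segment or an interior visit to $I\cap D_B$.

Changing one mark affects at most one $S_B$-segment. Coupling the marks therefore gives
$$\|\Phi_B(E)-\Phi_B(E')\|_1\le\|E-E'\|_1.\tag{6}$$
Set $\hat F_B=0$ for leaves, and $\hat F_B=\Phi_B(\hat F_{B_1}+\hat F_{B_2})$ otherwise, padding vectors with zeros. At the root there is a single type, since its skeleton is empty. Let $\hat f(I)$ be the corresponding entry.

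*The quantity being tracked.* For a non-root block $B$, let $F_B(\sigma)$ be the expected number of $S_B$-segments of type $\sigma$ whose interior contains a $B$-good visit to $I\cap B$. Such a segment has both ends in $S_B$ and avoids $R\setminus B$. For leaves, $F_B=0$.

Now let $B$ be any block with children $B_1,B_2$. Call a $D_B$-segment *special* if its interior contains a $B_1$-good or $B_2$-good visit to $I$. A segment counted by $F_{B_1}$ avoids $B_2$, so it is itself a $D_B$-segment, and symmetrically for $B_2$. The expected numbers of special segments are thus exactly $F_{B_1}+F_{B_2}$.

Whether a segment is special depends on that segment alone. Indeed, suppose an interior visit is $B'$-confined, with $B'\subsetneq B$. By (5), the nearest visits to $S_{B'}$ on its two sides lie within the segment, endpoints included.

Given the trace, segments are therefore special independently, with the marking probabilities used in $\Phi_B(F_{B_1}+F_{B_2})$. Also, by (5), every visit to $D_B\cap B_i$ is $B_i$-good. It follows that $\Phi_B(F_{B_1}+F_{B_2})$ counts the $S_B$-segments with an interior visit to $I$ that is $B_1$-good or $B_2$-good.

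*The error.* For a non-root block $B$, this count differs from $F_B$, in $\ell_1$ norm, by at most the expected number of visits to $I$ that are good for a child of $B$ but not $B$-good. Each visit is charged in this way to at most one block. At the root, the count is the probability that $X$ has a good visit to $I$.

Let $\Delta$ be the expected number of visits to $I$ that are not good. Induction with (6) shows that $\hat f(I)$ is within $\Delta$ of the probability of a good visit. That probability is within $\Delta$ of $f(I)$. By Lemma 8,
$$2\Delta\le20\delta\lambda\sum_{v\in I}f(v)=\tfrac12\varepsilon^3\sum_{v\in I}f(v).\qquad\square$$

**Proof of Theorem 4:** The lookup bound is Lemma 7, since $M=O(\lambda k\varepsilon^{-6}\log(2\lambda k))$.

Let $O\subseteq R$ be the set given by Lemma 5. Let $J\subseteq O$ maximize $f(J)-\varepsilon^2\sum_{v\in J}f(v)$. Comparison with the empty set gives $\varepsilon^2\sum_{v\in J}f(v)\le f(J)$. Comparison with $J\cup\{v\}$ gives $f(v\mid J)\le\varepsilon^2f(v)$ for all $v\in O$. Hence $f(J)\ge(1-2\varepsilon)f(O)$ by Lemma 4.

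By Lemma 9 and the choice in step 5, the output $I$ satisfies
$$f(I)\ge f(J)-\varepsilon^3\sum_{v\in J}f(v)\ge(1-\varepsilon)(1-2\varepsilon)^2\,\mathrm{OPT}\ge(1-5\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 5 Related Work

The closest work falls into four groups.

**Gateways and random walks.** The score, its sub-modularity, formula (1) and the unit-cost lookup assumption come from [1]. Gutfraind, Hagberg and Pan [7] study a closely related interception objective for Markovian evaders. Schoenebeck, Tao and Yu [8] give tight examples for greedy in linear threshold influence maximization. Those examples limit one algorithm, while our bounds apply to every lookup algorithm. Bertram et al. [9] study the complementary cost of estimating proximities from access to the graph. We know of no earlier lookup lower bound for gateways.

**Sub-modular maximization.** For general monotone sub-modular functions, beating $1-1/e$ by a constant needs super-polynomially many value queries [3]. The same paper shows that greedy is optimal among algorithms of its order of cost, and Theorem 2 is an analogue for gateways. Theorem 4 shows that the analogy fails for fixed $c$. Linear and nearly linear lower bounds for constant ratios appear in [5,6]. They use functions that need not be gateway scores, and they do not give the factor $k$. The sampling in Section 4.1 and inequality (4) are due to Mirzasoleiman et al. [4].

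**Entry-query lower bounds.** Bounds of order $nk$ or more are known for low-rank approximation of positive semidefinite matrices [10], kernel clustering [11] and metric clustering [12]. Theorem 1 borrows the idea, used for example in [11], that identifying one of $m$ hidden classes costs about $m$ tests. Those hard matrices do not transfer directly. A large all-ones block, for instance, is impossible when the rows of $Z$ sum to at most a constant. The lanes and ghosts overcome this. Theorem 2 adapts the classical comparison lower bound for element distinctness; see [13] for randomized decision trees.

**Skeletons.** Nested skeletons are a standard device in fast direct solvers [14]. The sample-and-add-violators argument of Lemma 7 follows Clarkson [15]. Here the hierarchy comes from the restart probability, and the accuracy guarantee holds for all gateway sets within $R$ at once.

## 6 Conclusion

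We studied how many proximity scores a gateway finder must read. When $n/k$ is large enough, BASSET's $O(nk)$ lookups are optimal up to a constant, even among algorithms with a much smaller constant ratio. For fixed $k\ge2$, its ratio is the best attainable with a number of lookups that is linear in $n$ uniformly in $c$. For fixed $c$, every fixed ratio below 1 costs at most a factor $O(\log 2k)$ more lookups, if computation is free.

Above the greedy ratio, we have not determined whether this logarithm is needed, or the exact dependence on $\lambda$ and $\varepsilon$. Lower bounds for undirected graphs also remain open.
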